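\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\rel}{\mathsf{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\tr}{^{\intercal}}

\title{A Storage Threshold at Sparsity $n^{1/3}$ for Inference on Case Probabilities in Ultra-high-dimensional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk model is usually fitted once, released, and applied later to new patients. Existing confidence intervals for the case probability that allow an arbitrary patient and a dense inverse covariance matrix instead return to the training records for each patient. We determine how much of those records must be kept. Consider logistic regression with $n$ records, $p\ge n$ well-conditioned sub-Gaussian covariates of unknown distribution, and a bounded $k$-sparse coefficient vector. A summary is released before the patient's covariate vector $x_*$ is known. For each $x_*$, it must determine the log-odds to within a large constant multiple of $\|x_*\|_2/\sqrt n$ at a fixed confidence level. If $k\log p\le n^{1/3}$, order $p$ bits are necessary and sufficient, and two coefficient vectors replace the data. If $(n\log n)^{1/3}\lesssim k\le\sqrt n/\log p$ and $p\ge n^6$, order $k^2p$ bits are necessary, and they are sufficient up to logarithmic factors. At the top of this range the summary must be as large as the data set, again up to logarithmic factors. The lower bound holds for every form of summary and every way of using it.
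\end{abstract}

\section{Introduction}
Prediction models built from electronic health records (EHR) are often used far from the records that trained them. A hospital fits a model to a few hundred reviewed charts and publishes its coefficients. Other clinics then compute risks for their own patients. The charts stay behind because they are confidential.

Uncertainty quantification in high dimensions does not follow this pattern. Guo, Rakshit, Herman and Chen (2021) introduced the LiVE method, which gives a confidence interval for the case probability of any patient in sparse logistic regression. It needs no sparsity of the patient's covariates or of the precision matrix. However, it solves a new optimization problem on the training covariates for each patient. Those authors also examined a portable alternative, which plugs the patient into one debiased coefficient vector. It often covered in their simulations, but their bound on its bias was too weak for dense covariate vectors.

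This leaves a basic question. Is there any compact summary, linear or not, from which equally accurate inference can be made for every future patient? We show that the answer changes abruptly in the interior of the sparsity range where LiVE is valid.

\subsection{Problem Formulation}
We observe independent copies $(X_i,y_i)\in\R^p\times\{0,1\}$, $1\le i\le n$, from the model
\begin{equation}\label{eq:model}
\PP(y_i=1\mid X_i)=h(X_i\tr\beta),\qquad h(z)=e^z/(1+e^z).
\end{equation}
A new patient has covariate vector, or loading, $x_*\in\R^p$ and case probability $h(x_*\tr\beta)$. The class $\Theta(k)$, defined in Section~\ref{sec:cond}, consists of the models with a bounded $k$-sparse $\beta$ and a well-conditioned sub-Gaussian design. Throughout, $p\ge n$.

A \emph{calculator} has two parts. The \emph{release} $\rel$ is computed from the data without knowledge of $x_*$. The \emph{rule} $T(\rel,x_*)$ estimates $x_*\tr\beta$ without access to the data. Both may be randomized and may depend on $n,p,k$ and the constants defining $\Theta(k)$. The calculator is \emph{$(L,\alpha)$-accurate} if
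\begin{equation}\label{eq:acc}
\sup_{P\in\Theta(k)}\ \sup_{x_*\in\R^p}\ P\left(|T(\rel,x_*)-x_*\tr\beta|>L\|x_*\|_2/\sqrt n\right)\le\alpha .
\end{equation}
The guarantee is for each patient separately, and $\|x_*\|_2/\sqrt n$ is the order of the standard error of LiVE. Let $B^*(L,\alpha)$ be the smallest $B$ for which some such calculator has $\rel\in\{0,1\}^B$. Our goal is to find the order of $B^*$.

\subsection{Our Results and Contribution}
For fixed $\alpha<1/2$ and a sufficiently large fixed $L$, Theorem~\ref{thm:main} shows that
\[
\begin{array}{ll}
B^*\asymp p, &\text{if } k\log p\le n^{1/3},\\[3pt]
k^2p\lesssim B^*\lesssim k^2p\log^2p\,\log n,\quad &\text{if } (n\log n)^{1/3}\lesssim k\le\sqrt n/\log p \text{ and } p\ge n^6 .
\end{array}
\]
When $p$ is a fixed power of $n$ and $p\ge n^6$, the required size therefore jumps by a factor of at least $n^{2/3}$ while $k$ changes only by a logarithmic factor. The accuracy available from the full data does not deteriorate there. At $k\asymp\sqrt n/\log p$ the lower bound is of order $np/\log^2p$, and the data have only $np$ entries.

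The paper makes two contributions.
\begin{enumerate}
\item We prove the lower bound $k^2p$ for arbitrary releases. It covers coefficient vectors, posterior draws and fitted networks stored to finite precision. It already holds for the task of labeling a patient as a case. It is a bound on information: an accurate calculator in the second regime retains order $k^2p$ nats about its training data even when those data are pure noise.
\item We give two calculators that match the lower bounds, the second up to logarithmic factors. The first stores two vectors and is nonlinear in $x_*$. The second merges the records into about $k^2\log^2p$ synthetic patients who follow a logistic model exactly.
\end{enumerate}
The exponent in $p\ge n^6$ has not been optimized, and we do not determine $B^*$ in the second sparsity range for smaller $p$. The first calculator is shown to be computable in polynomial time only when $k\log p\le n^{1/4}$. The paper is theoretical and contains no numerical study.

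\subsection{Comparison with Existing Literature}
Bias correction for one coefficient is due to Zhang and Zhang (2014), van de Geer et al.\ (2014) and Javanmard and Montanari (2014). General loadings were treated by Cai, Cai and Guo (2021) and Guo et al.\ (2021). Cai and Guo (2017) proved lower bounds by hiding a sparse confounder in the design covariance, and we adapt that device. Xie and Huang (2026) studied separation rates for general loadings and combined debiased with plug-in procedures. Our first calculator uses the same combination. In these results the target is known when the data are analyzed, so the size of a release does not arise.

Liang and Tan (2025) obtained one debiased vector that serves all loadings when every column of the inverse Hessian is sparse. Lu (2026) constructed an estimator that is linear in the loading, for dense linear models with $p\asymp n$. Bickel and Ritov (2003) and Ritov et al.\ (2014) asked, in nonparametric models, whether one rate-optimal estimator can be plugged into many functionals. We impose no structure on the inverse Hessian and no plug-in form on the rule.

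Our formulation is a one-way communication problem (Kremer, Nisan and Ron, 1999), akin to the ``for each'' sketches of Andoni et al.\ (2016). The bound $B^*\gtrsim p$ is a version of the classical index argument. In distributed testing and estimation (Braverman et al., 2016; Acharya, Canonne and Tyagi, 2020), the constraint comes from splitting the sample among machines. Here one encoder sees all the data and lacks only the query. Brown et al.\ (2021) exhibited prediction tasks that force memorization of training examples. In our model an accurate coefficient vector takes only $O(k\log p)$ bits, and it is root-$n$ inference that forces memorization.

The lower bound uses a variant of the wringing technique of Dueck (1981) and Ahlswede (1982), and a uniform form of soft covering (Wyner, 1975). Record merging combines local case-control sampling (Fithian and Hastie, 2014) with pooling in logistic models (Weinberg and Umbach, 1999). It is related to compressed regression (Zhou, Lafferty and Wasserman, 2009).

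\subsection{Notation}
We write $[b]=\{1,\dots,b\}$, and $e_j$ for the $j$th basis vector. For a set $J$, $x_J$ equals $x$ on $J$ and zero elsewhere, and $1_J$ is its indicator vector. For a matrix $A$, $\|A\|_{\max}$ is its largest absolute entry, and $\|A\|_{(s)}$ is the maximum of $|a\tr Aa'|$ over $s$-sparse unit vectors $a,a'$. Mutual information $I$, entropy $H$ and Kullback--Leibler divergence ${\rm KL}$ are in nats, and ${\rm TV}$ is total variation distance. The positive constants $c,C$ may change between appearances and do not depend on $n,p,k$ or $x_*$. Terms $o(1)$ are uniform over the stated ranges of these quantities.

\section{Methodology}
Split the sample into two halves. The first gives a $k$-sparse initial estimator $\hb$, described in Proposition~\ref{prop:pilot}. Put $\delta=\beta-\hb$. The second half has $n_1=\lceil n/2\rceil$ records, with design matrix $X$ and response vector $y$.

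\subsection{Challenges Underlying a Release for All Loadings}\label{sec:heur}
The following heuristic, which ignores logarithms, explains the threshold. Let $\|x_*\|_2=1$. Since $\|\delta\|_1\approx k/\sqrt n$, entries of $x_*$ smaller than $1/k$ need no bias correction. At most $k^2$ entries remain, but the holder of the data does not know which.

Suppose that their normalized sum has correlation $k^{-1/2}$ with the normalized sum of $k$ weak, undetected risk factors. This produces a bias of order $n^{-1/2}$. In each one of the $k^2$ covariates, the correlation has squared signal-to-noise ratio $n/k^3$. If $k\ll n^{1/3}$, the holder can find it and correct for it in advance. If $k\gg n^{1/3}$, it becomes visible only after the $k^2$ covariates are added together, which requires knowing $x_*$. The release must then preserve the means of finding it later.

\subsection{Loading Truncation: A Release of Two Vectors}\label{sec:two}
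Let $s=\lceil k^2\log p\rceil$ and $D={\rm diag}\{h'(X_i\tr\hb)\}$. Choose $W\in\R^{n_1\times p}$, as a function of $(X,\hb)$, such that
\begin{equation}\label{eq:W}
\|W\tr DX/n_1-{\rm I}\|_{(s)}\le C_1\sqrt{s\log p/n},\qquad \|W\tr W/n_1\|_{(s)}\le C_1 ,
\end{equation}
where $C_1$ is a large constant. Take $W=0$ if there is no solution. Define
\[
\tb=\hb+W\tr\{y-h(X\hb)\}/n_1 .
\]
Round each entry of $\tb$, independently and without bias, to a neighboring multiple of $n^{-1/2}$. Call the result $\bar\beta$ and release $(\hb,\bar\beta)$. Given $x_*$, let $J$ index its $s$ largest entries in absolute value, and report
\begin{equation}\label{eq:T1}
T_1=(x_*)_J\tr\,\bar\beta+(x_*)_{J^c}\tr\,\hb .
\end{equation}

\subsection{Record Merging: A Release of Synthetic Patients}\label{sec:merge}
Keep record $i$ of the second half with probability $|y_i-h(X_i\tr\hb)|$, and put $Y_i=(2y_i-1)X_i$. With $c_0$ from Proposition~\ref{prop:pilot}, let
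\[
M=\lceil c_0k^2\log^2p/8\rceil,\qquad d=\lfloor c_0n_1/(2M)\rfloor .
\]
Divide the first $dM$ kept records into $M$ groups of size $d$. Draw independent fair signs $\sigma_a\in\{\pm1\}$, and form
\[
U_a=\frac{\sigma_a}{\sqrt d}\sum_{i\in\text{group }a}Y_i,\qquad a\in[M].
\]
We show below that
\begin{equation}\label{eq:exact}
\PP(\sigma_a=1\mid U_a,\hb)=h(\sqrt d\,U_a\tr\delta).
\end{equation}
Release $\hb$, the signs, and the matrix $\bar U\in\R^{M\times p}$ obtained by rounding the entries of the $U_a$ to multiples of $M^{-1/2}$. Given $x_*$, choose $w\in\R^M$, as a function of $(\bar U,x_*)$, such that
\begin{equation}\label{eq:w}
\|\bar U\tr w/M-x_*\|_\infty\le C_1\|x_*\|_2\sqrt{\log p/M},\qquad \|w\|_2^2/M\le C_1\|x_*\|_2^2 ,
\end{equation}
or $w=0$ if there is no solution. Report
\begin{equation}\label{eq:T2}
T_2=x_*\tr\hb+\frac{2}{M\sqrt d}\sum_{a=1}^Mw_a\sigma_a .
\end{equation}

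\subsection{Inference for Case Probabilities from a Release}
An $(L,\alpha)$-accurate calculator gives the interval
\[
\left[\,h\big(T-L\|x_*\|_2/\sqrt n\big),\ h\big(T+L\|x_*\|_2/\sqrt n\big)\right],
\]
which covers $h(x_*\tr\beta)$ with probability at least $1-\alpha$. Labeling the patient as a case when $T>L\|x_*\|_2/\sqrt n$ is a level-$\alpha$ test of $h(x_*\tr\beta)\le1/2$. These procedures may be conservative. Conversely, the midpoint of any valid log-odds interval of length $O(\|x_*\|_2/\sqrt n)$ satisfies \eqref{eq:acc}, so our lower bounds apply to all such intervals.

\section{Theoretical Justification}
\subsection{Model Conditions and Initial Estimator}\label{sec:cond}
Fix $K\ge4$. The class $\Theta(k)$ consists of the laws satisfying \eqref{eq:model} and the following conditions.
\begin{enumerate}
\item[(A1)] For every unit vector $u$, $\|u\tr X_i\|_{\psi_2}\le K$ and $\E(u\tr X_i)^2\ge1/K$.
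\item[(A2)] $\|\beta\|_0\le k$ and $\|\beta\|_2\le K$.
\end{enumerate}
Here $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The next result is standard (Negahban et al., 2012). A proof for our conditions is in the appendix.

\begin{proposition}\label{prop:pilot}
Let $k\log p\le\sqrt n$. There is a polynomial-time estimator $\hb$, based on the first half of the sample, that is $k$-sparse, has entries in $n^{-1/2}\mathbb Z$, and satisfies $\|\hb\|_2\le K$. Uniformly over $\Theta(k)$, with probability $1-o(1)$,
\begin{equation}\label{eq:pilot}
\|\delta\|_2\le C\sqrt{k\log p/n},\qquad \|\delta\|_1\le Ck\sqrt{\log p/n}.
\end{equation}
Moreover, there is $c_0=c_0(K)>0$ such that $\E h'(X_i\tr b)\ge c_0$ and $\E[h'(X_i\tr b)X_iX_i\tr]\succeq c_0{\rm I}$ whenever $\|b\|_2\le K$.
\end{proposition}

\subsection{The Size of an Accurate Release}
\begin{theorem}\label{thm:main}
Fix $\alpha\in(0,1/2)$. There is $L_0=L_0(K,\alpha)$ with the following property. For each fixed $L\ge L_0$ there are $c,C>0$ such that, for all large $n$ and all $p\ge n$:
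\begin{enumerate}
\item[(a)] if $k\log p\le n^{1/3}$, then $cp\le B^*(L,\alpha)\le Cp$;
\item[(b)] if $p\ge n^6$ and $C(n\log n)^{1/3}\le k\le\sqrt n/\log p$, then
\[
c\,k^2p\le B^*(L,\alpha)\le C\,k^2p\log^2p\,\log n .
\]
\end{enumerate}
\end{theorem}

The upper bounds are attained by the constructions of Section~2.

\begin{theorem}\label{thm:upper}
Fix $\alpha\in(0,1/2)$. For suitable $L_0$ and $C$ depending on $(K,\alpha)$, all large $n$ and all $p\ge n$:
\begin{enumerate}
\item[(a)] if $k\log p\le n^{1/3}$, the calculator \eqref{eq:T1} is $(L_0,\alpha)$-accurate with a release of $Cp$ bits;
\item[(b)] if $k\log p\le\sqrt n$, the calculator \eqref{eq:T2} is $(L_0,\alpha)$-accurate with a release of $Ck^2p\log^2p\log n$ bits.
\end{enumerate}
A release that cannot be formed, or that exceeds the stated length, is replaced by a fixed string.
\end{theorem}

For the lower bounds, let $\PP_0$ be the pure-noise law with $X_i\sim N(0,{\rm I})$ and $\beta=0$. Define $\II$ as the mutual information between the data and $\rel$ under $\PP_0$. A release of $B$ bits has $\II\le B\log2$, even if a shared random seed is appended to it. For a possibly randomized labeling rule $\phi(\rel,x_*)\in\{0,1\}$, let
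\[
{\rm Err}(\phi,\mu)=\sup_{x_*\tr\beta=0}P(\phi=1)+\sup_{x_*\tr\beta\ge\mu/\sqrt n}P(\phi=0).
\]
Both suprema are over $P\in\Theta(k)$ and unit vectors $x_*$.

\begin{theorem}\label{thm:lower}
For each $\epsilon\in(0,1)$ there are $c,C>0$ such that the following holds for all large $n$. Suppose that
\[
\mu\ge1,\qquad p\ge n^6,\qquad k\le\sqrt n,\qquad k^3\ge C\mu^8n\log n .
\]
If $\II\le c\,k^2p/\mu^4$, then ${\rm Err}(\phi,\mu)\ge1-\epsilon$ for every $\phi$.
\end{theorem}

\begin{proposition}\label{prop:index}
For fixed $\mu>0$, all large $n$, all $k\ge1$ and every $\phi$,
\[
{\rm Err}(\phi,\mu)\ge1-2e^{\mu^2/8}\sqrt{\II/p}.
\]
\end{proposition}

Theorem~\ref{thm:lower} allows $\mu$ to grow. Suppose that $n^{1/3+a}\le k\le\sqrt n$ for a fixed $a>0$ and $p\ge n^6$. Then every release of at most $p\sqrt n$ bits fails at a separation $\mu$ of order $\{k^3/(n\log n)\}^{1/8}$. Such a release loses a power of $n$ in accuracy.

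The hard instances are mild. Their covariates are mixtures of two Gaussian laws with second moment matrix ${\rm I}+o(1)$, and $\|\beta\|_2\le2\sqrt{k/n}$. In the range of Theorem~\ref{thm:main}(b) they therefore also satisfy the overlap condition of Guo et al.\ (2021).

\subsection{Analysis Related to the Lower Bound}\label{sec:tools}
The proof of Theorem~\ref{thm:lower} reduces to the following problem. Under $\QQ$, the columns $F_{t,l}\in\R^n$, for $t\in[m]$ and $l\in[b]$, are independent $N(0,{\rm I})$. For $v\in\R^n$, the law $\QQ_v$ draws $z=(z_1,\dots,z_m)$ uniformly from $[b]^m$ and adds $v$ to each column $F_{t,z_t}$. The release is generated from $F$ by a fixed Markov kernel. The user sees $(\rel,z)$ and wants to learn about $v$.

The release can depend on all columns jointly. The first lemma enlarges it so that a little further information says almost nothing about a typical column. Informations in Lemmas~\ref{lem:wring} and~\ref{lem:one} are computed under $\QQ$.

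\begin{lemma}\label{lem:wring}
Suppose $I(F;\rel)<\infty$. There is a finite-valued $V$, generated from $(F,\rel)$ and fresh randomness, such that $\omega=(\rel,V)$ satisfies
\[
\sum_{t,l}I(F_{t,l};\omega)\le2I(F;\rel)+1,\qquad \sum_{t,l}I(F_{t,l};V'\mid\omega)\le2H(V')+1
\]
for every finite-valued $V'$ jointly distributed with $(F,\omega)$.
\end{lemma}

Fix a nondecreasing $\psi:\R\to[1/3,3]$ with two bounded derivatives and with $\psi(u)=e^u$ for $|u|\le1$. Define
\[
\lambda_{t,l}(v)=\E_\QQ[\psi(v\tr F_{t,l})\mid\omega],\qquad \bar\lambda_t(v)=\frac1b\sum_l\lambda_{t,l}(v),\qquad q_v(z\mid\omega)=\prod_{t=1}^m\frac{\lambda_{t,z_t}(v)}{b\,\bar\lambda_t(v)} .
\]
The next lemma says that the user effectively receives $m$ independent observations.

\begin{lemma}\label{lem:product}
If $b\ge2$ and $\|v\|_2^2\le1/(8\log n)$, the law of $(\omega,z)$ under $\QQ_v$ is within total variation distance $C(mn^{-2}+m\sqrt{m\log b/b})$ of $\QQ(d\omega)\,q_v(z\mid\omega)$.
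\end{lemma}

Let $0\le\tau\le1$ and $\gamma=N(\tau e_1,{\rm I}_n)$. Consider the likelihood ratio
\[
\Lambda_{v,z}(g)=q_{v+g/m}(z\mid\omega)/q_v(z\mid\omega),\qquad g\in\R^n .
\]
When the release is short, a shift of $v$ by $g/m$ has a bounded effect.

\begin{lemma}\label{lem:one}
Suppose $b\ge n^4$, $m^{3/2}\ge16n\log n$, and $n$ is large. There is an event $\mathcal G$, determined by $\omega$, with
\[
\QQ(\mathcal G^c)\le C\,\frac{I(F;\rel)+1}{m^2b}+\frac{C}{\log n},
\]
on which, for all $v\in\R^n$ and $A\ge1$,
\[
\int\sum_zq_v(z\mid\omega)\,\{\Lambda_{v,z}(g)-A\}_+\,\gamma(dg)\le\frac CA+e^{-cn}.
\]
\end{lemma}

Finally, the truncated likelihood ratios belong to one small class, whatever the release may be. Let $\mathcal H$ be the class of mixtures, under probability measures on $(a_0,a)\in\R^{1+n}$, of the functions $g\mapsto\psi(a_0+a\tr g)$. Let
\[
\mathcal L_A=\Big\{\min(A,e^f):\ f=\sum_{i=1}^{4m}\pm\log f_i,\ f_i\in\mathcal H\Big\}.
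\]
By the definition of $q_v$, every function $\min(A,\Lambda_{v,z})$ lies in $\mathcal L_A$.

\begin{lemma}\label{lem:cover}
Let $G_1,\dots,G_{b'}$ be independent $N(0,{\rm I}_n)$, and put $\rho(g)=\exp(\tau e_1\tr g-\tau^2/2)$. Let $\widehat\gamma$ be the probability measure with mass proportional to $\rho(G_j)$ at $G_j$. Then, for $A\ge1$,
\[
\E\sup_{\ell\in\mathcal L_A}\Big|\int\ell\,d\widehat\gamma-\int\ell\,d\gamma\Big|\le CAm\sqrt{n/b'} .
\]
\end{lemma}

\section{Proof}
\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}
\underline{Step 1: a Gaussian submodel.} Let $y_i$ be a fair coin and $X_i=(2y_i-1)Y_i$, where $Y_i\sim N(\xi,\Sigma_0)$ is independent of $y_i$. By Bayes' rule, \eqref{eq:model} holds with
\[
\beta=2\Sigma_0^{-1}\xi .
\]
This law is in $\Theta(k)$ for large $n$ if $\beta$ is $k$-sparse, $\|\xi\|_2=o(1)$ and $\|\Sigma_0-{\rm I}\|_{\rm op}=o(1)$.

The labels have a fixed law and are independent of the $Y_i$. So $\rel$ is a randomized function of the matrix with rows $Y_i\tr$. Multiply this matrix on the left by a fixed orthogonal matrix whose first row is $n^{-1/2}(1,\dots,1)$. The new rows are independent Gaussian with covariance $\Sigma_0$. The first has mean $\sqrt n\,\xi$, and the others have mean zero. Under $\PP_0$ all entries are independent $N(0,1)$.

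Set
\[
\eta=\epsilon/3,\qquad k_0=\lfloor k/2\rfloor,\qquad m=\lfloor\eta^2k_0^2/\mu^4\rfloor,\qquad \tau=\mu\sqrt m/k_0\le1 .
\]
If the constant $C$ in the theorem is large, then $m^2\ge16nk\log n$. Since $m\le k^2\le n$, it follows that
\begin{equation}\label{eq:m}
m^2\ge16nk\log n,\qquad m^{3/2}\ge16n\log n,\qquad k/m=o(1).
\end{equation}

Put $b=\lfloor p/(2m)\rfloor$ and $b'=\lfloor p/(2k_0)\rfloor$. Label $mb$ of the columns as $F_{t,l}$, with $t\in[m]$ and $l\in[b]$. Label another $k_0b'$ as $G_{r,j}$, with $r\in[k_0]$ and $j\in[b']$. Write $G$ for all columns outside $F$.

Draw $z$ uniformly from $[b]^m$. Let $u\in\{0,1\}^p$ indicate the $m$ columns $F_{t,z_t}$, and take the loading $x_*=u/\sqrt m$. Given $z$, we define three laws for the data.

\medskip\noindent\underline{Step 2: three laws.}

\emph{The null law $P_{\rm null}$.} Draw $j_1,\dots,j_{k_0}$ uniformly from $[b']$, and let $S$ index the columns $G_{r,j_r}$. Put
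\[
Q={\rm I}+u1_S\tr/m,\qquad \Sigma_0=QQ\tr,\qquad \xi=\tau Q1_S/\sqrt n .
\]
Since $u\tr1_S=0$, we get $\beta=2\tau1_S/\sqrt n$ and $x_*\tr\beta=0$. Also $\|Q-{\rm I}\|_{\rm op}=\sqrt{k_0/m}=o(1)$, so the model is in $\Theta(k)$. The columns $G_{r,j_r}$ have law $\gamma$, and the other columns of $G$ are standard normal. Given $G$ and $S$, the pair $(F,z)$ has law $\QQ_v$ with
\[
v=\frac1m\sum_{r=1}^{k_0}G_{r,j_r}.
\]

\emph{The intermediate law $P_{\rm mid}$.} Here $G$ is standard normal. The pair $(F,z)$ has law $\QQ_v$ with $v=m^{-1}\sum_{r\le k_0}g_r$, where the $g_r\sim\gamma$ are independent of each other and of $G$. Equivalently,
\[
v=\kappa\tau e_1+\sqrt{k_0}\,g/m,\qquad \kappa=k_0/m,\quad g\sim N(0,{\rm I}_n).
\]

\emph{The alternative law $P_{\rm alt}$.} Draw $\zeta\in\{0,1\}^p$ with independent Bernoulli$(\kappa)$ entries on the support of $u$ and zeros elsewhere. Put
\[
\Sigma_0={\rm I}+k_0uu\tr/m^2,\qquad \xi=\tau\Sigma_0\zeta/\sqrt n ,
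\]
so that $\beta=2\tau\zeta/\sqrt n$. With probability $1-o(1)$ we have $k_0/2\le\|\zeta\|_1\le k$. The model is then in $\Theta(k)$, and
\[
x_*\tr\beta\ge\tau k_0/\sqrt{mn}=\mu/\sqrt n .
\]
Consequently,
\begin{equation}\label{eq:err}
{\rm Err}(\phi,\mu)\ge P_{\rm null}(\phi=1)+P_{\rm alt}(\phi=0)-o(1).
\end{equation}

\medskip\noindent\underline{Step 3: $P_{\rm alt}$ is close to $P_{\rm mid}$.} This holds even if all the data are revealed. Write $\zeta_t$ for the entry of $\zeta$ at the column $F_{t,z_t}$. Under $P_{\rm alt}$, that column is a standard normal vector plus
\[
\sqrt{k_0}\,g/m+\big(\tau\zeta_t+\tau k_0\|\zeta\|_1/m^2\big)e_1 ,
\]
and all other columns are standard normal.

Deleting the term $\tau k_0\|\zeta\|_1/m^2$ changes the law by at most $k^2/m^{3/2}$ in total variation, which is $o(1)$ by \eqref{eq:m}. After this deletion, condition on $(z,g)$. The two laws then differ only in $m$ independent coordinates, where $(1-\kappa)N(0,1)+\kappa N(\tau,1)$ replaces $N(\kappa\tau,1)$. Expanding in Hermite polynomials, the $\chi^2$ divergence in each coordinate is
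\[
\sum_{i\ge2}\frac{\tau^{2i}\{\E(\zeta_t-\kappa)^i\}^2}{i!}\le\kappa^2(e^{\tau^2}-1-\tau^2)\le\kappa^2\tau^4 .
\]
Since $m\kappa^2\tau^4=\mu^4m/k_0^2\le\eta^2$, we obtain
\begin{equation}\label{eq:altmid}
{\rm TV}(P_{\rm alt},P_{\rm mid})\le\tfrac12(e^{\eta^2}-1)^{1/2}+o(1)\le\eta+o(1).
\end{equation}

\medskip\noindent\underline{Step 4: the release cannot separate $P_{\rm null}$ from $P_{\rm mid}$.} For fixed $G$, the release is generated from $F$ by a Markov kernel. Let $a_G(v)=\QQ_v(\phi=1)$ for this kernel, and let $I_G$ be the value of $I(F;\rel)$ under $\QQ$. In this step, $\E$ refers to a standard normal $G$. Then $\E I_G\le\II$.

Let $\widehat\gamma_r$ be the measure of Lemma~\ref{lem:cover} formed from the columns $G_{r,1},\dots,G_{r,b'}$. Let $\Delta_r$ be the supremum in that lemma, with $A=k\log n$.

Under $P_{\rm null}$, the density of $(G,j_1,\dots,j_{k_0})$ relative to the standard normal law and counting measure is $\prod_r\rho(G_{r,j_r})/b'$. Replace each denominator $b'$ by $\sum_j\rho(G_{r,j})$. This changes the law by at most $k_0\{(e-1)/b'\}^{1/2}=o(1)$ in total variation. Afterwards $G$ is standard normal, and given $G$ the selected columns are independent with laws $\widehat\gamma_r$. Hence, writing $v=m^{-1}\sum_rg_r$,
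\begin{equation}\label{eq:two}
P_{\rm null}(\phi=1)=\E\int a_G(v)\prod_r\widehat\gamma_r(dg_r)+o(1),\qquad
P_{\rm mid}(\phi=1)=\E\int a_G(v)\prod_r\gamma(dg_r).
\end{equation}
Under both $P_{\rm null}$ and $P_{\rm mid}$, $v\sim N(\kappa\tau e_1,k_0{\rm I}/m^2)$. So in both integrals, averaged over $G$, we have with probability $1-o(1)$
\[
\|v\|_2^2\le2nk/m^2\le1/(8\log n).
\]

Fix $G$ with $I_G<\infty$, and take $\omega$ from Lemma~\ref{lem:wring}. Let $\varphi(\omega,z)\in[0,1]$ be the conditional probability that $\phi=1$. Define
\[
\Phi_\omega(v)=\sum_zq_v(z\mid\omega)\varphi(\omega,z).
\]
By Lemma~\ref{lem:product}, for $\|v\|_2^2\le1/(8\log n)$,
\begin{equation}\label{eq:approx}
|a_G(v)-\E_\QQ\Phi_\omega(v)|\le C\big(n^{-1}+m^2\sqrt{\log p/p}\big)=o(1).
\end{equation}

Lemma~\ref{lem:one} applies because $b\ge n^4$ and \eqref{eq:m} holds. Let $\omega\in\mathcal G$. For any $v'$ and $r$, we first truncate the likelihood ratio, then use the definition of $\Delta_r$, and finally use Lemma~\ref{lem:one}:
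\begin{align*}
\int\Phi_\omega(v'+g/m)\,\widehat\gamma_r(dg)
&\ge\sum_zq_{v'}(z\mid\omega)\varphi(\omega,z)\int\min(A,\Lambda_{v',z})\,d\widehat\gamma_r\\
&\ge\sum_zq_{v'}(z\mid\omega)\varphi(\omega,z)\int\min(A,\Lambda_{v',z})\,d\gamma-\Delta_r\\
&\ge\int\Phi_\omega(v'+g/m)\,\gamma(dg)-\Delta_r-C/A-e^{-cn}.
\end{align*}
Apply this $k_0$ times, replacing one $\gamma$ by $\widehat\gamma_r$ each time and taking $v'=m^{-1}\sum_{r'\ne r}g_{r'}$. Averaging over $\omega$ gives
\[
\int\E_\QQ\Phi_\omega(v)\prod_r\widehat\gamma_r(dg_r)\ge\int\E_\QQ\Phi_\omega(v)\prod_r\gamma(dg_r)-\frac{C(I_G+1)}{m^2b}-\sum_r\Delta_r-o(1).
\]
By Lemma~\ref{lem:cover}, $m\le k^2$, $k\le\sqrt n$ and $p\ge n^6$,
\[
\sum_r\E\Delta_r\le CkAm\sqrt{nk/p}\le Cn^{11/4}p^{-1/2}\log n=o(1).
\]
Use \eqref{eq:approx} to return to $a_G$, and then average over $G$. From \eqref{eq:two} and $m^2b\ge mp/4$ we get
\[
P_{\rm null}(\phi=1)\ge P_{\rm mid}(\phi=1)-C\,\II/(mp)-o(1).
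\]
Together with \eqref{eq:err} and \eqref{eq:altmid}, this gives
\[
{\rm Err}(\phi,\mu)\ge1-\eta-C\,\II/(mp)-o(1).
\]
Since $m\ge c\eta^2k^2/\mu^4$, the third term is at most $\eta$ when the constant $c$ in the theorem is small. \qed

\subsection{Proofs of Lemmas \ref{lem:wring}--\ref{lem:cover}}
\underline{Proof of Lemma \ref{lem:wring}.} For $\omega=(\rel,V)$ with $V$ finite-valued, let
\[
\mathcal J(\omega)=2I(F;\omega)-\sum_{t,l}I(F_{t,l};\omega).
\]
The columns are independent, so $\sum I(F_{t,l};\omega)\le I(F;\omega)$. Hence $\mathcal J(\omega)\ge\sum I(F_{t,l};\omega)\ge0$. Choose $V$ such that $\mathcal J(\omega)$ is within $1$ of the infimum. Comparison with a constant $V$ gives the first claim. Comparison with $(V,V')$, using the chain rule, gives
\[
-1\le\mathcal J(\omega,V')-\mathcal J(\omega)=2I(F;V'\mid\omega)-\sum_{t,l}I(F_{t,l};V'\mid\omega).
\]
Since $I(F;V'\mid\omega)\le H(V')$, the second claim follows. \qed

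\medskip\noindent\underline{Proof of Lemma \ref{lem:product}.} Write $\psi_{t,l}=\psi(v\tr F_{t,l})$ and $\bar\psi_t=b^{-1}\sum_l\psi_{t,l}$. Define a law $\QQ'_v$ as follows. Draw $(F,\omega)$ from $\QQ$. Given $(F,\omega)$, draw the $z_t$ independently with probabilities $\psi_{t,l}/(b\bar\psi_t)$.

Relative to $\QQ$ and counting measure, block $t$ and its index $z_t=l$ have density $b^{-1}\exp(v\tr F_{t,l}-\|v\|_2^2/2)$ under $\QQ_v$. For $Z\sim N(0,\|v\|_2^2)$, the Cauchy--Schwarz inequality gives
\[
\E|e^Z-\psi(Z)|\le C\exp\{-1/(4\|v\|_2^2)\}\le Cn^{-2}.
\]
So replacing $\exp(v\tr F_{t,l})$ by $\psi_{t,l}$ costs at most $Cn^{-2}$ in $L^1$. Replacing $\exp(-\|v\|_2^2/2)$ by $1/\bar\psi_t$ then costs
\[
\E\big|e^{-\|v\|_2^2/2}\bar\psi_t-1\big|\le Cn^{-2}+3b^{-1/2}.
\]
The blocks are independent, and $\omega$ is generated from $F$ by the same kernel under both laws. Hence ${\rm TV}(\QQ_v,\QQ'_v)\le Cm(n^{-2}+b^{-1/2})$.

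Now work under $\QQ'_v$, and put $z_{<t}=(z_1,\dots,z_{t-1})$. The conditional probability of $z_t=l$ given $(\omega,z_{<t})$ is $\E[\psi_{t,l}/(b\bar\psi_t)\mid\omega,z_{<t}]$. We compare it with $\lambda_{t,l}/(b\bar\lambda_t)$.

Let $c_v=\E\psi_{t,l}\in[1/3,3]$. Both $\E|\bar\psi_t-c_v|$ and $\E|\bar\lambda_t-c_v|$ are at most $3b^{-1/2}$. Replacing both denominators by $bc_v$ therefore costs $Cb^{-1/2}$ in expected $L^1$ distance. By Pinsker's inequality and Lemma~\ref{lem:wring} with $V'=z_{<t}$, what remains is
\[
\frac1{bc_v}\sum_l\E\big|\E[\psi_{t,l}\mid\omega,z_{<t}]-\E[\psi_{t,l}\mid\omega]\big|
\le\frac Cb\sum_l\sqrt{I(F_{t,l};z_{<t}\mid\omega)}\le C\sqrt{\frac{m\log b}{b}} .
\]
The total variation distance between two joint laws is at most the sum of the expected distances between their successive conditional laws. Summing over $t$ finishes the proof. \qed

\medskip\noindent\underline{Proof of Lemma \ref{lem:one}.} Let $\pi_{t,l}$ be the conditional law of $F_{t,l}$ given $\omega$. Define
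\[
\mathcal K=\sum_{t,l}{\rm KL}\big(\pi_{t,l}\,\|\,N(0,{\rm I})\big),\qquad
\mathcal Q=\sum_t\E\Big[\sup_{\|a\|_2=1}\frac1b\sum_l(a\tr F_{t,l})^4\ \Big|\ \omega\Big].
\]
Lemma~\ref{lem:wring} gives $\E\mathcal K\le2I(F;\rel)+1$. The expected Hilbert--Schmidt norm of $b^{-1}\sum_lF_{t,l}^{\otimes4}-\E F_{t,1}^{\otimes4}$ is at most $Cn^2/\sqrt b\le C$, so $\E\mathcal Q\le Cm$. Let
\[
\mathcal G=\{\mathcal K\le c_1m^2b,\ \mathcal Q\le m\log n\},
\]
with a small absolute constant $c_1$. Markov's inequality gives the stated bound on $\QQ(\mathcal G^c)$.

Fix $\omega\in\mathcal G$ and $v$. All the $\lambda_{t,l}$ lie in $[1/3,3]$. So the $\chi^2$ divergence between the $t$th factors of $q_{v+g/m}$ and $q_v$ is at most
\[
Cb^{-1}\sum_l\{\lambda_{t,l}(v+g/m)-\lambda_{t,l}(v)\}^2 .
\]
Put $a_{t,l}=\int\psi'(v\tr f)f\,\pi_{t,l}(df)$. Taylor's theorem gives
\[
\big|\lambda_{t,l}(v+g/m)-\lambda_{t,l}(v)-a_{t,l}\tr g/m\big|\le Cm^{-2}\int(g\tr f)^2\,\pi_{t,l}(df).
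\]
Let $\Gamma=(m^2b)^{-1}\sum_{t,l}a_{t,l}a_{t,l}\tr$. Since $q_v$ is a product measure, Jensen's inequality yields
\begin{equation}\label{eq:second}
\sum_zq_v(z\mid\omega)\Lambda_{v,z}(g)^2\le\exp\big(C_2\,g\tr\Gamma g+C_2\,\mathcal Q\|g\|_2^4/m^4\big)
\end{equation}
for an absolute constant $C_2$.

For a unit vector $a$, the variational formula for KL gives
\[
\tfrac14\int(a\tr f)^2\,\pi_{t,l}(df)\le{\rm KL}\big(\pi_{t,l}\,\|\,N(0,{\rm I})\big)+\log\sqrt2 .
\]
Because $\psi'$ is bounded, $\|a_{t,l}\|_2^2\le C\{1+{\rm KL}(\pi_{t,l}\|N(0,{\rm I}))\}$. Thus ${\rm tr}\,\Gamma\le C/m+Cc_1\le1/(8C_2)$, if $c_1$ is small and $n$ is large. Applying Jensen's inequality to the spectral decomposition of $\Gamma$,
\[
\int e^{C_2g\tr\Gamma g}\,\gamma(dg)\le\sup_{\|a\|_2=1}\int e^{(a\tr g)^2/8}\,\gamma(dg)\le2 .
\]
On $\{\|g\|_2^2\le4n\}$, the second term in the exponent of \eqref{eq:second} is at most $16C_2n^2\log n/m^3=o(1)$. On this set use $(\Lambda-A)_+\le\Lambda^2/A$. Its complement has $\gamma$-measure at most $e^{-cn}$, and there we use $\sum_zq_v\Lambda_{v,z}=1$. \qed

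\medskip\noindent\underline{Proof of Lemma \ref{lem:cover}.} Put $\rho_j=\rho(G_j)$. Then $\E\rho_j^2\le e$ and $\E[\rho_j\ell(G_j)]=\int\ell\,d\gamma$. Replacing the normalizer $\sum_j\rho_j$ by $b'$ costs at most $CA/\sqrt{b'}$ in expectation. By symmetrization it remains to bound $\mathcal R(\mathcal L_A)$, where
\[
\mathcal R(\mathcal F)=\E\sup_{f\in\mathcal F}\Big|\frac1{b'}\sum_j\varepsilon_j\rho_jf(G_j)\Big|
\]
and the $\varepsilon_j$ are independent fair signs.

The functions $\psi(a_0+a\tr g)$ are a fixed monotone transform of a vector space of dimension $n+1$. They therefore form a VC-subgraph class of index $O(n)$, as do their products with $\rho$. The entropy bound with envelope $3\rho$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14) shows that $\mathcal R\le C\sqrt{n/b'}$ for this class. Taking mixtures does not increase $\mathcal R$, so the same bound holds for $\mathcal H$.

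The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) gives $\mathcal R(\chi\circ\mathcal F)\le2L\,\mathcal R(\mathcal F)$ when $\chi$ is $L$-Lipschitz and $\chi(0)=0$. To include the weights, apply it given $G$ to the maps $u\mapsto\rho_j\chi(u/\rho_j)$. Adding $1$ to all members of a class changes $\mathcal R$ by at most $C/\sqrt{b'}$.

The map $\log(1+u)$ is $3$-Lipschitz on $[-2/3,2]$, so $\mathcal R(\log\mathcal H)\le C\sqrt{n/b'}$. Signed sums of $4m$ terms multiply this bound by $4m$. Finally, $\min(A,e^u)-1$ is $A$-Lipschitz and vanishes at zero. This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
Take $\|x_*\|_2=1$. Condition on the first half of the sample, on the event \eqref{eq:pilot}. Storing $\hb$ takes $O(k\log p)=O(p)$ bits.

\medskip\noindent\underline{Part (a).} Let $\mathsf H=\E[h'(X_i\tr\hb)X_iX_i\tr]\succeq c_0{\rm I}$. We first show that $W=X\mathsf H^{-1}$ satisfies \eqref{eq:W} with probability $1-o(1)$.

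For fixed unit vectors $a,a'$, both bilinear forms in \eqref{eq:W} are averages of independent sub-exponential variables with bounded norms. The first has mean zero and the second has bounded mean. There is a $1/4$-net of the pairs of $s$-sparse unit vectors with at most $e^{Cs\log p}$ elements, and $s\log p\le n$. Bernstein's inequality and a union bound give the claim.

By Markov's inequality, $n_1^{-1}\sum_i(X_i\tr\delta)^4\le C\|\delta\|_2^4$ with probability at least $1-\alpha/4$. Condition on $X$, on these two events. Let $\varepsilon=y-h(X\beta)$. For an $s$-sparse unit vector $a$, Taylor's theorem gives
\[
a\tr(\tb-\beta)=\frac{(Wa)\tr\varepsilon}{n_1}+a\tr\Big(\frac{W\tr DX}{n_1}-{\rm I}\Big)\delta+\frac{(Wa)\tr r}{n_1},\qquad |r_i|\le(X_i\tr\delta)^2 .
\]
The first term has mean zero and variance at most $C/n$. Since $\delta$ is $2k$-sparse and $2k\le s$, the second is at most
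\[
C\sqrt{s\log p/n}\,\|\delta\|_2\le C(k\log p)^{3/2}/n\le C/\sqrt n .
\]
By Cauchy--Schwarz, the third is at most $C\|\delta\|_2^2\le C/\sqrt n$. Rounding adds variance at most $1/n$. Hence
\begin{equation}\label{eq:mse}
\E\{a\tr(\bar\beta-\beta)\}^2\le C/n\quad\text{for all $s$-sparse unit $a$.}
\end{equation}
Also $\|(x_*)_{J^c}\|_\infty\le s^{-1/2}$, so $|(x_*)_{J^c}\tr\delta|\le s^{-1/2}\|\delta\|_1\le C/\sqrt n$. Chebyshev's inequality now gives $|T_1-x_*\tr\beta|\le L_0/\sqrt n$ with conditional probability at least $1-\alpha/4$.

Encode the integer vector $N=\sqrt n(\bar\beta-\hb)$ in unary, using $\|N\|_1+2p$ bits. By \eqref{eq:mse} with $a=e_j$, we have $\E\|N\|_1\le Cp+\sqrt n\|\delta\|_1\le Cp$. So the code has length at most a constant times $p$, with conditional probability at least $1-\alpha/4$. The failure probabilities add to less than $\alpha$ for large $n$.

\medskip\noindent\underline{Part (b).} Write $\varsigma=2y_i-1$, and let $P_X$ be the law of $X_i$. Since $h(u)=e^{u/2}/\{2\cosh(u/2)\}$, the probability that a record has $X_i\in dx$, has sign $\varsigma$, and is kept equals
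\[
h(\varsigma x\tr\beta)\,h(-\varsigma x\tr\hb)\,P_X(dx)=\frac{\exp(\varsigma x\tr\delta/2)}{4\cosh(x\tr\beta/2)\cosh(x\tr\hb/2)}\,P_X(dx).
\]
So the law of a kept $Y_i$ has density $\exp(Y\tr\delta/2)$ relative to a measure that is symmetric about the origin. Convolution preserves this form, so the same is true of each group sum. Bayes' rule then gives \eqref{eq:exact}. Equivalently,
\[
\E(\sigma_a\mid U_a)=\tanh(U_a\tr\vartheta/2),\qquad \vartheta=\sqrt d\,\delta .
\]

Because $|y_i-h(u)|\ge h'(u)$, a record is kept with probability at least $c_0$. So at least $dM$ records are kept with probability $1-o(1)$. We may extend the sample indefinitely for the analysis, which makes the pairs $(U_a,\sigma_a)$ independent and identically distributed. We have $dM\asymp n$, and by \eqref{eq:pilot},
\begin{equation}\label{eq:theta}
\|\vartheta\|_2^2\le Ck\log p/M\le CM^{-1/2}=o(1),\qquad \|\vartheta\|_1\sqrt{\log p/M}\le CM^{-1/2}.
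\end{equation}

A kept $Y_i$ is sub-Gaussian with bounded norm, and its second moment matrix is at least $c_0{\rm I}$. Its mean is $\E[X_i\{h(X_i\tr\beta)-h(X_i\tr\hb)\}]$ divided by the probability of being kept, and so has norm at most $C\|\delta\|_2$. By \eqref{eq:theta}, $U_a$ is therefore sub-Gaussian with bounded norm, and $\Sigma_U=\E U_aU_a\tr\succeq c{\rm I}$.

Let $U$ be the matrix with rows $U_a\tr$. For any $w$ obeying the second constraint in \eqref{eq:w},
\[
\|(\bar U-U)\tr w/M\|_\infty\le CM^{-1/2}.
\]
Since $\log p\le M$ for large $n$, Bernstein's inequality shows that $w=U\Sigma_U^{-1}x_*$ satisfies \eqref{eq:w} with probability $1-o(1)$. For the selected $w$,
\begin{align*}
\sqrt d\,(T_2-x_*\tr\beta)={}&\frac2M\sum_aw_a\{\sigma_a-\tanh(U_a\tr\vartheta/2)\}+\Big(\frac{U\tr w}{M}-x_*\Big)\tr\vartheta\\
&+\frac1M\sum_aw_a\{2\tanh(U_a\tr\vartheta/2)-U_a\tr\vartheta\}.
\end{align*}
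Given $U$, the first term has mean zero and variance at most $C/M$. The second is at most $CM^{-1/2}$ by \eqref{eq:theta}. For the third, use $|2\tanh(u/2)-u|\le u^2$, Cauchy--Schwarz and Markov's inequality. It is at most $C\|\vartheta\|_2^2\le CM^{-1/2}$ with probability at least $1-\alpha/4$. Since $dM\asymp n$, Chebyshev's inequality gives the claimed accuracy.

With probability $1-o(1)$, all entries of $U$ are at most $C\sqrt{\log p}$ in absolute value. Each rounded entry then takes $O(\log n)$ bits, for a total of $O(Mp\log n)$. \qed

\begin{remark}
The second calculator requires only convex optimization of polynomial size. The constraints \eqref{eq:W} are convex, but there are exponentially many of them. If $k\log p\le n^{1/4}$, they can be replaced by the semidefinite constraints
\[
\|W\tr DX/n_1-{\rm I}\|_{\max}\le C_1\sqrt{\log p/n},\qquad W\tr W/n_1\preceq C_1{\rm I}+E,\qquad \|E\|_{\max}\le C_1\sqrt{\log p/n}.
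\]
The matrix $X\mathsf H^{-1}$ remains feasible with probability $1-o(1)$. For $s$-sparse unit $a$, we then have $\|Wa\|_2^2/n_1\le C_1+C_1s\sqrt{\log p/n}\le C$. The second error term in part (a) is at most $C\sqrt{s\log p/n}\,\|\delta\|_1\le C/\sqrt n$. The rest of the proof is unchanged.
\end{remark}

\subsection{Proof of Theorem \ref{thm:main}}
The upper bounds are Theorem~\ref{thm:upper}. For the lower bounds, take an $(L,\alpha)$-accurate calculator with $B$ bits and $L\ge1$. The rule $\phi=\mathbf 1(T>L/\sqrt n)$ has ${\rm Err}(\phi,3L)\le2\alpha<1$. Proposition~\ref{prop:index} gives $\II\ge cp$. In case (b), Theorem~\ref{thm:lower} with $\mu=3L$ and $\epsilon=(1-2\alpha)/2$ gives $\II\ge ck^2p$. Finally, $\II\le B\log2$. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acharya, J., Canonne, C.\ L.\ and Tyagi, H.\ (2020). Distributed signal detection under communication constraints. \emph{COLT}.
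\item Ahlswede, R.\ (1982). An elementary proof of the strong converse theorem for the multiple-access channel. \emph{J.\ Combin.\ Inform.\ System Sci.} 7.
\item Andoni, A., Chen, J., Krauthgamer, R., Qin, B., Woodruff, D.\ P.\ and Zhang, Q.\ (2016). On sketching quadratic forms. \emph{ITCS}.
\item Bickel, P.\ J.\ and Ritov, Y.\ (2003). Nonparametric estimators which can be ``plugged-in''. \emph{Ann.\ Statist.} 31.
\item Braverman, M., Garg, A., Ma, T., Nguyen, H.\ L.\ and Woodruff, D.\ P.\ (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}.
\item Brown, G., Bun, M., Feldman, V., Smith, A.\ and Talwar, K.\ (2021). When is memorization of irrelevant training data necessary for high-accuracy learning? \emph{STOC}.
\item Cai, T., Cai, T.\ T.\ and Guo, Z.\ (2021). Optimal statistical inference for individualized treatment effects in high-dimensional models. \emph{J.\ R.\ Stat.\ Soc.\ B} 83.
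\item Cai, T.\ T.\ and Guo, Z.\ (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann.\ Statist.} 45.
\item Dueck, G.\ (1981). The strong converse of the coding theorem for the multiple-access channel. \emph{J.\ Combin.\ Inform.\ System Sci.} 6.
\item Fithian, W.\ and Hastie, T.\ (2014). Local case-control sampling: efficient subsampling in imbalanced data sets. \emph{Ann.\ Statist.} 42.
\item Guo, Z., Rakshit, P., Herman, D.\ S.\ and Chen, J.\ (2021). Inference for the case probability in high-dimensional logistic regression. \emph{J.\ Mach.\ Learn.\ Res.} 22. arXiv:2012.07133.
\item Javanmard, A.\ and Montanari, A.\ (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J.\ Mach.\ Learn.\ Res.} 15.
\item Kremer, I., Nisan, N.\ and Ron, D.\ (1999). On randomized one-round communication complexity. \emph{Comput.\ Complexity} 8.
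\item Ledoux, M.\ and Talagrand, M.\ (1991). \emph{Probability in Banach Spaces}. Springer.
\item Liang, L.\ and Tan, Z.\ (2025). Debiased prediction inference with non-sparse loadings in misspecified high-dimensional regression models. arXiv:2507.10944.
\item Lu, J.\ (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.
\item Negahban, S., Ravikumar, P., Wainwright, M.\ J.\ and Yu, B.\ (2012). A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. \emph{Statist.\ Sci.} 27.
\item Ritov, Y., Bickel, P.\ J., Gamst, A.\ C.\ and Kleijn, B.\ J.\ K.\ (2014). The Bayesian analysis of complex, high-dimensional models: can it be CODA? \emph{Statist.\ Sci.} 29.
\item van de Geer, S., B\"uhlmann, P., Ritov, Y.\ and Dezeure, R.\ (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann.\ Statist.} 42.
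\item van der Vaart, A.\ W.\ and Wellner, J.\ A.\ (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Weinberg, C.\ R.\ and Umbach, D.\ M.\ (1999). Using pooled exposure assessment to improve efficiency in case-control studies. \emph{Biometrics} 55.
\item Wyner, A.\ D.\ (1975). The common information of two dependent random variables. \emph{IEEE Trans.\ Inform.\ Theory} 21.
\item Xie, J.\ and Huang, D.\ (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\item Zhang, C.-H.\ and Zhang, S.\ S.\ (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J.\ R.\ Stat.\ Soc.\ B} 76.
\item Zhou, S., Lafferty, J.\ and Wasserman, L.\ (2009). Compressed and privacy-sensitive sparse regression. \emph{IEEE Trans.\ Inform.\ Theory} 55.
\end{list}}

\appendix
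\section{Additional Proofs}
\subsection{Proof of Proposition \ref{prop:pilot}}
By (A1) and Cauchy--Schwarz, there is a constant $t_0=t_0(K)$ such that, for all unit $u$ and all $\|b\|_2\le K$,
\begin{equation}\label{eq:trunc}
\E\big[\min\{(X_i\tr u)^2,t_0^2\}\,\mathbf 1(|X_i\tr b|\le t_0)\big]\ge1/(2K),\qquad \PP(|X_i\tr b|\le t_0)\ge1/2 .
\end{equation}
This gives the last assertion, with $c_0=h'(t_0)/(2K)$.

Let $\ell$ be the average negative log-likelihood of the first $n_0=\lfloor n/2\rfloor$ records. Let $\check\beta$ minimize $\ell(b)+\lambda\|b\|_1$ over $\|b\|_2\le K$, with $\lambda=C\sqrt{\log p/n}$. With probability $1-o(1)$, $\lambda\ge2\|\nabla\ell(\beta)\|_\infty$. Put $e=\check\beta-\beta$, and let $S$ be the support of $\beta$. Comparing the objective at $\check\beta$ and at $\beta$ gives
\[
0\le\mathcal D:=\ell(\beta+e)-\ell(\beta)-\nabla\ell(\beta)\tr e\le\tfrac\lambda2\big(3\|e_S\|_1-\|e_{S^c}\|_1\big).
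\]
So $\mathcal D\le2\lambda\sqrt k\|e\|_2$. If $e\ne0$, then $u=e/\|e\|_2$ satisfies $\|u\|_1\le4\sqrt k$.

We have $\|e\|_2\le2K$, and $h'$ is bounded below on $[-(2K+1)t_0,(2K+1)t_0]$. Convexity therefore gives
\[
\mathcal D\ge c\|e\|_2^2\cdot\frac1{n_0}\sum_i\min\{(X_i\tr u)^2,t_0^2\}\,\mathbf 1(|X_i\tr\beta|\le t_0).
\]
By symmetrization and contraction, the expected maximal deviation of this average from its mean, over $\|u\|_1\le4\sqrt k$, is at most $C\sqrt{k\log p/n}=o(1)$. By \eqref{eq:trunc}, $\mathcal D\ge c\|e\|_2^2$ with probability $1-o(1)$. Hence $\|e\|_2\le C\sqrt{k\log p/n}$.

To obtain $\hb$, keep the $k$ largest entries of $\check\beta$ in absolute value, and round them toward zero to multiples of $n^{-1/2}$. The first step at most doubles the error, and the second adds at most $\sqrt{k/n}$. Finally, $\|\delta\|_1\le\sqrt{2k}\|\delta\|_2$. \qed

\subsection{Proof of Proposition \ref{prop:index}}
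Use the submodel in Step 1 of Section~\ref{sec:pflower}. Let $P_j$ have $\Sigma_0={\rm I}$ and $\beta=\mu e_j/\sqrt n$, and take $x_*=e_j$. Let $Z_j$ be the $j$th entry of the first rotated row. Then
\[
dP_j/d\PP_0=\rho_j:=\exp(\mu Z_j/2-\mu^2/8),\qquad \E_0\rho_j^2=e^{\mu^2/4}.
\]
For any two probability laws $P,P'$, Cauchy--Schwarz and the bound of squared Hellinger distance by KL give
\[
|\E_Pf-\E_{P'}f|\le\big\{2(\E_Pf^2+\E_{P'}f^2)\,{\rm KL}(P\|P')\big\}^{1/2}.
\]
Apply this with $f=\rho_j\,\PP(\phi(\rel,e_j)=1\mid\rel)$. Take $P$ to be the joint law of $(Z_j,\rel)$ under $\PP_0$, and $P'$ the product of its marginals. We obtain
\[
P_j\{\phi(\rel,e_j)=1\}-\PP_0\{\phi(\rel,e_j)=1\}\le2e^{\mu^2/8}\sqrt{I(Z_j;\rel)} .
\]
The $Z_j$ are independent under $\PP_0$, so some $j$ has $I(Z_j;\rel)\le\II/p$. \qed

\end{document}
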